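\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Greedy}{Greedy}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}

\title{Load Balancing with Explicit Predictors in Random Order:\\
A Tight Bound and an Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm with explicit predictors receives a class of $\ell$ candidate inputs and learns which of them it is facing while it serves the requests. For load balancing on unrelated machines, Eliáš, Kaplan, Mansour and Moran proved that the optimal competitive ratio in this framework is $\Theta(\log\ell)$. The same ratio is obtained by combining $\ell$ black-box predictors, so it was unclear whether explicit hypotheses are any stronger.

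We show that they are exponentially stronger when the jobs arrive in random order and their number is known. The optimal ratio with explicit hypotheses becomes $\Theta(\sqrt{\log\log\ell})$, with no dependence on the number of jobs or machines. With black-box predictors it remains $\Theta(\log\ell)$. If the input is only known to be within $\mu$ jobs of some hypothesis, the optimal ratio is $\Theta(\sqrt{\log(\mu+\log\ell)})$. The upper bound is a reduction to the problem without predictions on $\mathrm{poly}(\mu,\log\ell)$ machines. Its main ingredient is a procedure that repairs a schedule after each change of hypothesis and disturbs so few machines that the whole learning process costs only a constant factor.
\end{abstract}

\section{Introduction}

Learning-augmented online algorithms use information extracted from past inputs to improve on worst-case guarantees~\cite{LV}. Usually this information comes from a trained model that the algorithm cannot inspect. Eliáš, Kaplan, Mansour and Moran~\cite{EKMM} proposed to give the algorithm a \emph{hypothesis class} $\Hc$ of $\ell$ plausible inputs, and to let it do the learning itself.

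Their motivation is that such an algorithm could recognize its input from a short prefix, before much is at stake. In their example, a few observations of morning traffic reveal whether the day is a holiday. An algorithm that merely combines black-box strategies, by contrast, abandons a strategy only after that strategy has become expensive.

The known bounds for load balancing do not show this advantage. The algorithm of~\cite{EKMM} changes its hypothesis $O(\log\ell)$ times and pays for a whole new schedule at every change. The resulting ratio $O(\log\ell)$ is tight, and it is also the ratio for combining $\ell$ black boxes~\cite{DILMV,EKMM}. An adversary who controls the order of the jobs can simply hold back the informative ones.

We therefore consider jobs that arrive in random order, the standard model in which a prefix is representative of the input. We prove that the expected advantage then exists and is exponential, and we determine the optimal ratio for both kinds of prediction.

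Random order does not make the problem easy. Hypotheses that differ in few jobs are still told apart late, so the prediction still changes many times. Moreover, a short prefix need not be cheap. The makespan is a maximum over machines. If there are enough machines, even a tiny fraction of the input may contain, somewhere, a complete hard instance in its worst order.

Our algorithm relies on a balance between two quantities. After a fraction $\varepsilon$ of the input, the surviving hypotheses disagree substantially on only about $1/\varepsilon$ jobs, up to factors polynomial in $\log\ell$. At that moment, a given place in the planned schedule has been used with probability $O(\varepsilon)$. Suppose we can move to the new hypothesis by changing the plan on only $\mathrm{poly}(1/\varepsilon)$ machines, chosen independently of their actual loads. Then all these machines are probably still lightly loaded, and the change costs almost nothing. We show that such a repair is always possible.

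\subsection{Performance bounds}

Figure~\ref{fig:summary} compares our results with earlier ones. The bound $O(\log\ell)$ improves on the bound without predictions only if $\ell=m^{o(1)}$, where $m$ is the number of machines. Our bound does so as long as $\log\ell=m^{o(1)}$, so it applies to classes with many free parameters.

For example, suppose the vector of job counts is an unknown linear combination of $d$ known workload profiles. Such a vector is determined by $d$ of its coordinates. Hence $\ell\le(n+1)^d$ for inputs with $n$ jobs, and the ratio is $O(\sqrt{\log d+\log\log n})$.

\begin{figure}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & no predictions & $\ell$ black boxes & $\ell$ explicit hypotheses\\
\midrule
adversarial order & $\Theta(\log m)$ & $\Theta(\log\ell)$ & $\Theta(\log\ell)$\\
 & \cite{ANR,AAFPW} & \cite{DILMV,EKMM} & \cite{EKMM}\\[1ex]
random order & $\Theta(\sqrt{\log m})$ & $\Theta(\log\ell)$ & $\Theta(\sqrt{\log\log\ell})$\\
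 & \cite{IKLPP,Tight} & Theorem~\ref{thm:portfolio} & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Optimal randomized competitive ratios. In the middle column the benchmark is the best black box. In the last column the input belongs to the class.}
\label{fig:summary}
\end{figure}

\subsubsection*{Organization}
Section~\ref{sec:results} gives the model and the theorems, and Section~\ref{sec:related} reviews related work. Section~\ref{sec:warmup} is a warm-up with a single, nearly correct prediction. Section~\ref{sec:main} contains the main algorithm and Section~\ref{sec:lb} the lower bounds.

\section{Main Results}\label{sec:results}

There are $m$ machines. The \emph{type} of a job is a vector $p\in[0,\infty]^m$ with at least one finite entry, and $p(i)$ is the \emph{size} of the job on machine $i$. An instance $I$ is a finite multiset of jobs. We write $I_p$ for its number of jobs of type $p$, and $I(S)=\sum_{p\in S}I_p$ for a set $S$ of types. The \emph{makespan} of a schedule is the largest total size on a machine, and $\OPT(I)$ is the smallest possible makespan.

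The $n$ jobs of the input arrive in uniformly random order. Each reveals its type and must be assigned immediately and irrevocably. As usual in this model, $n$ is known. An algorithm is $r$-competitive if its expected makespan is at most $r\OPT(I)$. Inside asymptotic notation, $\log x$ means $\max\{1,\log_2x\}$. We do not consider running times.

\subsection{Explicit Hypotheses}

\subsubsection*{The Learning Task: Estimating Counts up to a Small Factor}
The predictor sees a growing sample of the input and proposes a count for every type. We require that it change its proposal rarely. We also require that, after $t$ samples, the proposal be correct up to a factor close to $1$, except on types that account for roughly $n/t$ jobs. The learning task in~\cite{EKMM} asks only for upper bounds on the counts. Section~\ref{sec:lbportfolio} shows that a class of upper bounds would not suffice here.

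\paragraph{Hypotheses.}
Each hypothesis is an instance. Since $n$ is known, the frequency vectors used in~\cite{EKMM} can be converted to this form. The \emph{error} of $\Hc$ on input $I$ is $\min_{H\in\Hc}\sum_p|H_p-I_p|$. The setting is \emph{realizable} if the error is $0$.

\begin{theorem}[Explicit hypotheses]\label{thm:main}
Given a class of at most $\ell$ hypotheses and an upper bound $\mu$ on its error, the optimal competitive ratio of a randomized algorithm in random order is
\[ \Theta\Big(\sqrt{\log(\mu+\log\ell)}\Big). \]
In the realizable setting it is $\Theta(\sqrt{\log\log\ell})$.
\end{theorem}

The upper bound comes from the following reduction, which is our main contribution.

\begin{theorem}[Reduction]\label{thm:reduction}
Suppose that, for every $m$, there is a $\rho(m)$-competitive algorithm without predictions for $m$ unrelated machines in random order. Then, in the setting of Theorem~\ref{thm:main} and for any number of machines, there is an algorithm with ratio $O(\rho(K^{45})+\sqrt{\log K})$, where $K=O(1+\mu+\log^2\ell)$.
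\end{theorem}

We apply it to the following recent result, which we use only as a black box.

\begin{proposition}[\cite{Tight}]\label{prop:free}
There is an $O(\sqrt{\log m})$-competitive algorithm for load balancing on $m$ unrelated machines when a known number of jobs arrive in random order.
\end{proposition}

The exponential improvement does not depend on this proposition. With the earlier $O(\log m/\log\log m)$-competitive algorithm of Im et al.~\cite{IKLPP}, Theorem~\ref{thm:reduction} already gives ratio $O(\log\log\ell/\log\log\log\ell)$ in the realizable setting.

If no bound on the error is given, we lose a factor $O((\log\log\mu)^2)$ in the error term only. We can also ensure that the ratio never exceeds $O(\sqrt{\log m})$; see Theorem~\ref{thm:agnostic}.

\subsection{Black-Box Predictors}

In the portfolio model of Dinitz et al.~\cite{DILMV}, each of $\ell$ predictors gives rise to a proposed assignment of every arriving job. The goal is to compete with the best predictor. For integral proposals, ratio $O(\log\ell)$ is achievable in any order~\cite[Section~5.6]{EKMM}. We show that random order does not help. This holds even if each predictor is a \emph{policy}, meaning a fixed map from types to machines, and the algorithm knows all these maps in advance.

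\begin{theorem}[Black-box predictors]\label{thm:portfolio}
For every $\ell\ge2$ there are $m$, $n$ and a set of at most $\ell$ policies with the following property. For every randomized algorithm, there is an instance with $n$ jobs on which some policy has makespan at most $2$, while the expected makespan of the algorithm in random order is at least $\lfloor\log_2\ell\rfloor/3$.
\end{theorem}

The construction uses very many machines. Like Theorem~\ref{thm:main}, it concerns the best guarantee that is independent of $m$ and $n$.

\section{Related Work}\label{sec:related}

Our starting points are~\cite{EKMM}, which introduced the framework, and~\cite{DILMV}, which studied portfolios. Both assume adversarial order. Load balancing with a single prediction of machine weights was studied in~\cite{LLMV,LMRX,LX}. These works compute a fractional assignment and round it online, which costs a factor that grows with $m$.

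Without predictions, the ratio in adversarial order is $\Theta(\log m)$~\cite{ANR,AAFPW}. For random order, Im et al.~\cite{IKLPP} proved a lower bound of $\Omega(\sqrt{\log m})$, which was matched in~\cite{Tight}. Bansal et al.~\cite{BPSS} obtained the optimal ratio $\Theta(\log\log m)$ when the jobs are independent random edges of a known graph. Knowing a distribution differs from knowing an instance, since in the latter case an optimal schedule can be fixed in advance.

Our repair procedure is related to load balancing with reassignments~\cite{GKS,KLS}, where spare capacity also keeps changes small. The guarantees there are amortized over all arrivals. We need a bound for each update separately, independent of the possibly enormous earlier updates. Our procedure changes only a plan and never moves a real job.

We use several known techniques. The predictor combines the random choice of a surviving hypothesis from~\cite{EKMM} with pairwise tests in the style of Scheffé and Yatracos~\cite{DL}. Training on one half of the data and acting on the other is called cross-fitting in statistics~\cite{CCD}. We group fractional jobs by size following Shmoys and Tardos~\cite{ST}, and we count paths of bad vertices in the manner of Beck~\cite{Beck}. Lemma~\ref{lem:greedy} adapts the random-order analysis of the exponential potential~\cite{AAFPW,GM,IKLPP}. The gadget in Theorem~\ref{thm:portfolio} is based on the halving instance of~\cite{ANR}, which is also used in~\cite{EKMM}.

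\section{Warm-up: Scheduling with a Fixed Prediction}\label{sec:warmup}

In Sections~\ref{sec:warmup} and~\ref{sec:main}, $K$ is an integer that is at least a sufficiently large absolute constant $K_0$. An event holds \emph{with high probability} if its probability tends to $1$ as $K\to\infty$, uniformly in all other parameters. In the analysis, we regard jobs of the same type as distinct objects. We fix $\rho$ as in Theorem~\ref{thm:reduction}.

\paragraph{Greedy rule.}
We first show how to schedule a small selection of jobs at a cost independent of $m$. Suppose that each selected job $j$ comes with a compact set $V_j\subseteq[0,1]^m$ of possible load vectors. The rule $\Greedy(a)$, for $a\ge2$, starts with $L=0$. For each selected job, it adds to $L$ the vector of $V_j$ that minimizes the resulting value of $\Phi=\sum_i(a^{L_i}-1)$.

\begin{lemma}\label{lem:greedy}
Let $n$ jobs arrive in random order, and let a possibly randomized online rule select at most $N$ of the first $t\le\lceil n/2\rceil$ jobs. Suppose there are fixed vectors $v_j\ge0$ with $\|v_j\|_1\le\Lambda$ and $\|\sum_jv_j\|_\infty\le\Lambda$, such that $v_j\in V_j$ whenever $j$ is selected. Then, with probability at least $1-1/K$, $\Greedy(a)$ ends with
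\[ \max_iL_i\le\frac{\ln(1+Ka\Lambda N)+2a\Lambda t/n}{\ln a}. \]
\end{lemma}
\begin{proof}
We have $a^x-1\le ax$ for $x\in[0,1]$. Hence a selected job $j$ increases $\Phi$ by at most
\[ a\sum_ia^{L_i}v_j(i)\le a\sum_i(a^{L_i}-1)v_j(i)+a\Lambda . \]
We charge the first term whether or not $j$ is selected. Given the past, $j$ is uniform among at least $n/2$ jobs, so this term has expectation at most $2a\Lambda\Phi/n$. Thus
\[ \E\Phi_k\le(1+2a\Lambda/n)\,\E\Phi_{k-1}+a\Lambda\,\P(\text{the $k$th job is selected}), \]
and $\E\Phi_t\le a\Lambda Ne^{2a\Lambda t/n}$. The claim follows from Markov's inequality and $a^{L_i}\le1+\Phi_t$.
\end{proof}

We also need online rounding, in the following weakened form.

\begin{proposition}[Li and Xian~\cite{LX}]\label{prop:round}
Let a fixed fractional assignment on $m$ unrelated machines be revealed job by job. Suppose that its makespan and all the sizes it uses are at most a known number $F$. A randomized online algorithm rounds it to a schedule whose makespan is $O(F\log\log m)$ with probability at least $0.99$.
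\end{proposition}

\paragraph{Algorithm.}
We are given a prediction $H$. Let $N=K^9$ and $T=\lceil\sqrt{\ln K}\rceil$. The \emph{list} of a type consists of its $N$ fastest machines, with ties broken by index, or of all machines if $m<N$. We cut the input into two consecutive halves and treat jobs in three ways.

\begin{enumerate}
\item \emph{Predicted jobs.} In each half, the first $TH_p$ jobs of type $p$ follow $T$ copies of an optimal schedule of $H$.

\item \emph{Surplus jobs} are the other jobs with $H_p\ge1$. In each half we run a fresh copy of $\Greedy(T)$ on them. Here $V_j$ consists of the vectors $(Tx_ip(i))_i\in[0,1]^m$, where $x$ is a probability distribution on the listed machines with $p(i)\le1$. We round the chosen fractional assignments $x$ by Proposition~\ref{prop:round} for $N^2$ machines, numbering the machines in order of first use.

\item \emph{Unknown jobs} are those with $H_p=0$. We choose a uniformly random map $\varphi\colon[m]\to[N^5]$ and run the $\rho(N^5)$-competitive algorithm on $N^5$ virtual machines. An unknown job has size $p(i)$ on $\varphi(i)$ for each $i$ in its list, and infinite size elsewhere. Every other job is passed to this algorithm as a job of size zero. We assign the unknown jobs as it suggests.
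\end{enumerate}

\begin{lemma}\label{lem:fixed}
Suppose that $\OPT(I)\le1$ and $\OPT(H)\le1$, and that at most $K^9$ jobs of $I$ have a type with $I_p>2H_p$. With probability at least $0.95$, the algorithm above schedules $I$ with makespan $O(\rho(K^{45})+\sqrt{\ln K})$.
\end{lemma}
\begin{proof}
Predicted jobs contribute at most $2T$. Let $R$ be the set of jobs whose type has $I_p>2H_p$. It contains all surplus and unknown jobs, and the lists of its jobs cover at most $N^2$ machines. Some schedule of $R$ with makespan at most $1$ respects the lists. Indeed, if a job is placed outside its list, then one of its listed machines holds no job of $R$, and we can move it there. Fix such a schedule.

The type $p$ of a surplus job has more than $T$ copies in $R$. For each type with this many copies, let $x$ be the distribution of the machine of a random copy in the fixed schedule. Put $v_j=(Tx_ip(i))_i$ for each copy $j$, and $v_j=0$ for all other jobs. Then $x_ip(i)\le1/T$, so these vectors satisfy the assumptions of Lemma~\ref{lem:greedy} with $\Lambda=T$.

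Each half, taken by itself, is distributed as a prefix of a random order, and its selection rule ignores the other half. So, with high probability, its fractional makespan is at most
\[ \frac{\ln(1+KT^2N)+2T^2}{T\ln T}=O(T/\ln T). \]
Rounding loses a factor $O(\log\log N)=O(\ln T)$, except with probability $0.01$ in each half.

Finally, $\varphi$ is injective on the listed machines of $R$ with probability at least $1-1/N$. Given such a $\varphi$, the virtual input is a fixed instance with optimum at most $1$, presented in random order. By Markov's inequality, unknown jobs contribute at most $100\rho(N^5)$ with probability at least $0.99$.
\end{proof}

\section{Online Load Balancing in Random Order}\label{sec:main}

We now show how to obtain a prediction as good as Lemma~\ref{lem:fixed} requires, while paying only $O(\OPT)$ for the jobs that arrive in the meantime.

Until Section~\ref{sec:guess}, the algorithm receives parameters $c>0$ and $K$. We call them \emph{valid} if $c\ge\OPT(I)$ and $K\ge\max\{K_0,\mu,\ln^2\ell\}$, where $\mu$ bounds the error of $\Hc$. We scale all sizes so that $c=10^{-4}$.

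\paragraph{Learning task.}
Two numbers $a,b\ge0$ are \emph{$\theta$-close} if $a\le e^\theta b$ and $b\le e^\theta a$. A type $p$ is \emph{accurate} for a prediction $H$ if $H_p$ and $I_p$ are $2/K$-close. The predictor tries to minimize
\[ \err(H)=\sum_{p\text{ not accurate for }H}(H_p+I_p). \]

\subsection{Predictor}

The predictor works with the at most $\ell^2$ \emph{test sets} $S_{H,H'}=\{p\mid H_p>e^{1/K}H'_p\}$, formed after the preprocessing in its first two lines. Let $X_t(S)$ be the number of jobs with type in $S$ among its first $t$ samples.

\begin{algorithm2e}[H]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{estimating the counts}\label{pred}
\DontPrintSemicolon
replace each hypothesis by a largest sub-instance with optimum at most $c$\;
discard the hypotheses with more than $n+2K$ jobs, and order the rest at random\;
\For{$t=1,2,\dots$}{
 the prediction for step $t$ is the first remaining hypothesis\;
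 receive the $t$th sample\;
 discard each $H$ with $\big|X_t(S)-\frac tnH(S)\big|>\frac{t}{20Kn}H(S)+2K^2$ for some test set $S$\;
}
\end{algorithm2e}

\begin{lemma}\label{lem:pred}
Let $c$ and $K$ be valid, and let the samples be drawn from $I$ uniformly without replacement. With high probability, Predictor~\ref{pred} never runs out of hypotheses and uses at most $K$ predictions. Moreover, its prediction $H$ for each step $t\le n$ satisfies $\err(H)\le K^4n/t$.
\end{lemma}
\begin{proof}
Let $G$ be what remains of the best hypothesis after line~1. The intersection of that hypothesis with $I$ has optimum at most $c$, so at most $\mu$ jobs are removed. Hence $\sum_p|G_p-I_p|\le2K$.

We claim that, with high probability, all $t$ and all test sets $S$ satisfy
\begin{equation}\label{eq:conc}
\Big|X_t(S)-\frac tnI(S)\Big|\le\frac{t}{20Kn}I(S)+K^2 .
\end{equation}
Fix $S$ and an integer $k\ge0$, and consider the interval of times with $k\le tI(S)/n<k+1$. Since $X_t(S)$ is monotone in $t$, it suffices that the deviation be at most $y=k/(20K)+K^2-1$ at both ends of this interval. Bernstein's inequality holds for sampling without replacement~\cite{Hoeffding}. It bounds the probability of failure at either end by
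\[ 2\exp\Big(-\frac{y^2}{2(k+1)+y}\Big)\le2\exp\Big(-\frac{y}{41K}\Big)\le2\exp\Big(-\frac{k}{820K^2}-\frac K{42}\Big). \]
Summing over $k$ and over the at most $e^{2\sqrt K}$ test sets proves the claim. If \eqref{eq:conc} holds, then $G$ is never discarded.

Numbers $a,b$ that are not $1/K$-close satisfy $|a-b|\ge(a+b)/(4K)$. So, if $H$ and $H'$ both survive $t\ge1$ samples and $S=S_{H,H'}$, then
\[ \frac{H(S)+H'(S)}{4K}\le H(S)-H'(S)\le\frac{H(S)+H'(S)}{20K}+\frac{4K^2n}t . \]
This gives $H(S)+H'(S)\le20K^3n/t$.

Apply this to $(H,G)$ and to $(G,H)$. The types on which $H$ and $G$ are not $1/K$-close contribute at most $40K^3n/t+2K$ to $\err(H)$. For every other inaccurate type, $G_p$ and $I_p$ are not $1/K$-close, and
\[ H_p+I_p\le2(G_p+I_p)\le8K|G_p-I_p|. \]
These types contribute at most $16K^2$. The prediction for a step $t\ge2$ has survived $t-1$ samples, which gives the stated bound. For step $1$ we have $\err(H)\le2n+2K$.

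To count predictions, fix the samples and sort the hypotheses by the time at which they are discarded, latest first. The $k$th of them can be predicted only if it precedes the first $k-1$ in the random order, which has probability $1/k$. So the expected number of predictions is at most $1+\ln\ell\le1+\sqrt K$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Repairing a Schedule}

The next lemma is the core of the algorithm. The number of machines it disturbs depends only on the scale $u_s$ of the current update. In exchange, it controls the load of small jobs only loosely. This will be enough, because small jobs are averaged out by the random order.

\begin{lemma}\label{lem:repair}
Let $J_0=\emptyset,J_1,\dots,J_\sigma$ be sets of jobs with $\sigma\le K$ and $\OPT(J_s)\le1$, such that a job which leaves never returns. Let $u_1\ge\dots\ge u_\sigma\ge K^5$ satisfy $|J_s\setminus J_{s-1}|\le u_s^2$, and put $\beta_s=\ln K/\ln u_s$. There is a randomized procedure which, on receiving $J_s$ and $u_s$ in stage $s$, outputs a schedule $\pi_s$ of $J_s$ and a set $D_s$ of \emph{disturbed} machines with the following properties.
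\begin{enumerate}
\item[(a)] $\E|D_s|\le u_s^8$, and $\pi_s^{-1}(i)\subseteq\pi_{s-1}^{-1}(i)$ for every $i\notin D_s$.
\item[(b)] The makespan of $\pi_s$ is at most $K$, and every job has size at most $1$ on its machine.
\item[(c)] For every machine $i$ used by $\pi_s$, there is $r\le s$ with $i\in D_r$ such that the jobs in $\pi_s^{-1}(i)$ of size above $\beta_r$ have total size at most $40$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a schedule $\tau_s$ of $J_s$ with makespan at most $1$. We maintain a fractional schedule, derive a bipartite graph from it, and maintain an assignment in this graph. Only the last step is randomized.

\medskip\noindent\emph{Step 1: the fractional schedule.}
In stage $s$, a \emph{piece} is a pair $(j,r)$ with $r\le s$ and $j\in J_r\cap J_s$. It lies on machine $\tau_r(j)$, and its size is the size of $j$ there. It is \emph{new} if $r=s$ and \emph{old} otherwise. It is \emph{large} if its size exceeds $\beta_s$ and \emph{small} otherwise. Since $\beta_s$ is nondecreasing, small pieces stay small. Each piece has a nonnegative weight, and its load is its weight times its size. We keep two invariants at the end of stage $s$: the pieces of each job have total weight $1$, and the large pieces on each machine have load at most $3+s/K\le4$.

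New pieces start with weight $0$. Let $z_j^0=1$ for $j\in J_s\setminus J_{s-1}$, and $z^0_j=0$ for the other jobs. With $h=\lceil\log_2K\rceil$, perform the following for $d=0,\dots,h$.
\begin{itemize}
\item Add $z^d_j$ to the weight of $(j,s)$ for every $j$. Let $f_i$ be the load this adds to machine $i$.
\item If $d<h$, consider each machine $i$ whose old large pieces currently have load $A_i\ge2$. Remove a fraction $f_i/A_i$ of the weight of each of these pieces. Let $z_j^{d+1}$ be the total weight removed from job $j$.
\end{itemize}
By induction, $z^d_j\le2^{-d}$ for all $j$. Indeed, this bound gives $f_i\le2^{-d}$ because $\tau_s$ has makespan at most $1$, and then every piece loses at most a fraction $2^{-d-1}$ of its weight.

All removed weight is put back, so the first invariant holds. The new pieces on a machine therefore have load at most $1$. If machine $i$ has $A_i<2$ in some round $d<h$, its large pieces end with load at most $3$. Otherwise, everything added to it is compensated, apart from at most $2^{-h}\le1/K$ in the last round. This proves the second invariant.

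Removing load $f_i$ from large pieces removes weight at most $f_i/\beta_s$. Since sizes are at most $1$, we get $\sum_jz^{d+1}_j\le\beta_s^{-1}\sum_jz^d_j$. Also $\beta_s^{-h}\le e^{h/\beta_s}\le u_s^2$, because $h\le2\ln K$. So the new pieces have total weight at most $(h+1)u_s^4$.

Call a piece \emph{visible} if its weight at the end of the stage is at least $1/(2K)$. A machine is \emph{rebuilt} in stage $s$ if it holds a visible new piece. At most $2K(h+1)u_s^4\le u_s^5$ machines are rebuilt.

\medskip\noindent\emph{Step 2: the graph.}
When a machine is rebuilt, we discard its previous groups and form new ones. Each small piece, whatever its weight, is a group by itself. The visible large pieces are sorted by nonincreasing size and cut into consecutive groups. Each such group has weight at most $2$ and, except for the last, at least $1$. Machines that are not rebuilt keep their groups.

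Each group has four \emph{slots}. The bipartite graph $\Gamma_s$ joins these slots to the jobs of $J_s$ that have a piece in the group. A job has at most $K$ pieces and a group has at most $4K$, so all degrees are at most $4K$.

The graph has a matching $M_s$ that covers $J_s$. To see this, note that the weight of an old piece never increases. A piece that is visible now was therefore visible when it was new, which caused a rebuild, and also at every later rebuild of its machine. So it belongs to a group. The visible pieces of any $k$ jobs have total weight at least $k/2$. They meet at least $k/4$ groups, which have at least $k$ slots, and Hall's theorem applies.

We will put at most two jobs into each slot. This implies (b), because every job on machine $i$ has $\tau_r(j)=i$ for some $r$. For (c), let $r$ be the last stage in which $i$ was rebuilt; rebuilt machines will count as disturbed. Jobs of size above $\beta_r$ use the groups of large pieces, with at most eight jobs per group. Sizes in the first group are at most $1$. Sizes in any later group are at most the load that the preceding group had in stage $r$. The total size is thus at most $8(1+4)=40$.

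\medskip\noindent\emph{Step 3: the assignment.}
Each slot has a \emph{main seat} and a \emph{spare seat}. In every stage, we \emph{mark} each slot independently with probability $\delta=K^{-6}$. The spare seat of a slot may be filled only in the stage in which the slot is first marked.

In stage $s$ we first remove the jobs that have left. On each rebuilt machine, a job of size at most $\beta_s$ takes a main seat in one of its own singleton groups, and the larger jobs become unassigned. By Step~2, there are at most $40/\beta_s$ larger jobs on the machine. Together with $J_s\setminus J_{s-1}$, at most $u_s^2+40u_s^5/\beta_s\le u_s^6$ jobs are now unassigned.

An unassigned job $j_0$ defines an alternating path. Its first slot is $v_1=M_s(j_0)$. If the main seat of $v_k$ holds a job $j_k$, the next slot is $v_{k+1}=M_s(j_k)$. Both $M_s$ and the occupied main seats are matchings, so these paths are simple and pairwise disjoint. We follow each path up to the first slot $v_k$ that has an empty main seat or is marked now for the first time. We move $j_{k-1}$ to the available seat of $v_k$, and each earlier job $j_{b-1}$ to the main seat of $v_b$. This defines $\pi_s$. Let $D_s$ consist of the rebuilt machines and the machines of all visited slots. No other machine gains a job.

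It remains to bound the number of visited slots. The paths depend on the earlier marks, but $\Gamma_s$ does not. There are at most $(4K)^{4L}$ paths in $\Gamma_s$ that start at $j_0$ and contain $2L$ distinct slots. The probability that one of them contains $L$ slots marked in earlier stages is at most
\[ (4K)^{4L}\binom{2L}{L}(K\delta)^L\le(1024/K)^L\le2^{-L}. \]
If this does not happen, then the first $2L$ slots of the actual path, if it has that many, include $L$ slots that were never marked. The current marks are independent of the path. Hence we visit more than $2L$ slots from $j_0$ with probability at most $2^{-L}+(1-\delta)^L$, and the expected number of visited slots is $O(K^6)$.

This estimate is for a fixed job $j_0$, whereas the set of unassigned jobs depends on earlier marks. We therefore sum over all jobs that could become unassigned. These are the jobs of $J_s\setminus J_{s-1}$ and the jobs with a large piece on a rebuilt machine. Each $\tau_r$ puts at most $1/\beta_s$ large pieces on a machine, so this fixed set has at most $u_s^2+Ku_s^5/\beta_s\le u_s^6$ elements. We conclude that $\E|D_s|\le u_s^5+O(K^6u_s^6)\le u_s^8$.
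\end{proof}

\subsection{Algorithm}

Let $t_0=\lfloor n/K^5\rfloor$. The first $2t_0$ jobs form the \emph{learning period}. We split them into two \emph{streams}, consisting of the odd and the even positions. Each stream is scheduled with its own copy of Predictor~\ref{pred}, which takes its samples from the \emph{other} stream. The $t$th job of a stream uses the prediction for step $t$. Both streams are treated in the same way, so we describe only one.

Let $H^1,H^2,\dots$ be its successive predictions. \emph{Phase} $s$ consists of the steps that use $H^s$. Let $t_s$ be the first of these steps, for $s\ge1$, and put $u_s=n/t_s$.

We plan with placeholder jobs called \emph{tickets}. In phase $1$ we issue $150H^1_p$ tickets of each type $p$. At the start of a phase $s>1$, we consider each type for which $H^s_p$ and $H^{s-1}_p$ are not $4/K$-close. We cancel its tickets and issue $150H^s_p$ fresh ones. Let $J_s$ be the set of uncancelled tickets, whether used or not. We pass $J_s$ and $u_s$ to the procedure of Lemma~\ref{lem:repair} and obtain $\pi_s$.

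\begin{algorithm2e}[H]
\caption{load balancing with parameters $c$ and $K$}\label{alg:run}
\DontPrintSemicolon
\For{each job of the learning period, using the data of its stream}{
 \lIf{a new phase $s$ starts}{update the tickets and compute $\pi_s$}
 \eIf{$J_s$ has no unused ticket of the type of the job}{reject the job\;}{
  use a uniformly random such ticket $j$, and \emph{direct} the job to $i=\pi_s(j)$\;
  \eIf{its size exceeds $K^{-6}$ and the total size directed to $i$ now exceeds $80$}{reject the job\;}{assign the job to $i$\;}
 }
 \lIf{the job is rejected}{assign it by $\Greedy(K)$ to a machine with $p(i)\le1$}
}
schedule the remaining jobs as in Section~\ref{sec:warmup}, with the odd stream's prediction for step $t_0+1$\;
\end{algorithm2e}

The algorithm \emph{aborts} if an instruction cannot be carried out, if the assumptions of Lemma~\ref{lem:repair} are violated, or if it would reject more than $2K^{13}$ jobs.

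\begin{lemma}\label{lem:learning}
If $c$ and $K$ are valid, then with high probability Algorithm~\ref{alg:run} completes the learning period with makespan $O(1)$.
\end{lemma}
\begin{proof}
Consider one stream. Condition on the other stream and on the random order used by the predictor, and assume that the conclusion of Lemma~\ref{lem:pred} holds. The phases and the sets $J_s$ are now fixed. Each job of our stream, given the earlier ones, is uniform among at least $n-2t_0\ge n/2$ remaining jobs.

\medskip\noindent\emph{Lemma~\ref{lem:repair} applies.}
There are at most $K$ phases, and $u_s\ge K^5$. The number of tickets of type $p$ in $J_s$ is thus $4$-close to $150H^s_p$. In particular, it is at most $10^4H^s_p$, so $\OPT(J_s)\le10^4c=1$. If $p$ is accurate for $H^s$, this number is at least $150e^{-5}I_p\ge I_p$.

A type whose tickets are replaced in phase $s>1$ is inaccurate for $H^s$ or for $H^{s-1}$. If it is accurate for $H^s$, then $H^s_p\le2I_p$. Hence
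\[ |J_s\setminus J_{s-1}|\le150\big(\err(H^s)+2\err(H^{s-1})\big)\le750K^4u_s\le u_s^2, \]
where we used that $H^{s-1}$ is the prediction for step $t_s-1\ge t_s/2$. Also $|J_1|\le150(n+2K)\le u_1^2$.

By Markov's inequality, $|D_s|\le u_s^9$ for all $s$ with probability at least $1-K^{-4}$. Condition on marks for which this holds. The schedules $\pi_s$ and the sets $D_s$ are now fixed as well, and the distribution of our stream is unchanged.

\medskip\noindent\emph{Regular jobs.}
Call a job \emph{regular} if its type is accurate for the prediction in use when it arrives. An accurate type has at least as many unused tickets as remaining jobs. So a regular job always finds a ticket, and in each step a given ticket is taken by a regular job with conditional probability at most $2/n$. By Lemma~\ref{lem:repair}(b), the regular size directed to a given machine in one step has conditional expectation at most $2K/n$.

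Let $Y_i(t,\beta)$ be the total size of the regular jobs of size at most $\beta$ that are directed to $i$ in the first $t$ steps. For $a\ge1$ and $y\in[0,\beta]$ we have $a^{y/\beta}\le1+ay/\beta$. Therefore
\[ \E\,a^{Y_i(t,\beta)/\beta}\le\exp\Big(\frac{2aKt}{n\beta}\Big). \]
For $(t,\beta,a)=(t_s,1,\sqrt{u_s})$ the right-hand side is at most $e$. For $(t,\beta,a)=(t_0,\beta_s,K)$ it is at most $u_s$. Since $K^{1/\beta_s}=u_s$, Markov's inequality gives
\[ \P\big(Y_i(t_s,1)>20\big)\le e\,u_s^{-10},\qquad \P\big(Y_i(t_0,\beta_s)>20\big)\le u_s^{-19}. \]
By a union bound, with high probability both quantities are at most $20$ for all $s$ and all $i\in D_s$.

A machine that is never disturbed receives no tickets. For any other machine $i$, let $s$ be the last phase with $i\in D_s$. The regular jobs directed to $i$ before phase $s$ have total size at most $20$. All later jobs directed to $i$ use distinct tickets from $\pi_s^{-1}(i)$. If there are any, take $r$ from Lemma~\ref{lem:repair}(c). Those of size above $\beta_r$ have total size at most $40$. The regular ones of size at most $\beta_r$ have total size at most $20$, because $i\in D_r$. So the regular jobs directed to any machine have total size at most $80$.

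\medskip\noindent\emph{Irregular and rejected jobs.}
If phase $s$ ends in step $t$, then $\err(H^s)\le K^4n/t$. Each of its at most $t$ jobs is then irregular with probability at most $2K^4/t$. So the stream has at most $2K^5$ irregular jobs in expectation, and at most $K^6$ with high probability.

On each machine, the accepted jobs of size above $K^{-6}$ have total size at most $80$, and the other accepted jobs have total size at most $80+1$. A regular job can be rejected only at a machine to which an irregular job was directed. There are at most $K^6$ such machines, and each rejects at most $80K^6$ regular jobs. Hence the stream has at most $K^{13}$ rejections.

Finally, drop the conditioning and consider the rejected jobs of both streams together. Apply Lemma~\ref{lem:greedy} with $a=K$, $\Lambda=1$, $N=2K^{13}$ and $t=2t_0$, taking the vectors $v_j$ from an optimal schedule of $I$. With high probability, the rejected jobs have makespan at most $16$.
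\end{proof}

We now undo the scaling and give Algorithm~\ref{alg:run} a \emph{budget} of $Cc\,(\rho(K^{45})+\sqrt{\ln K})$, for a large absolute constant $C$. It also aborts if assigning the current job would raise its makespan above the budget.

\begin{lemma}\label{lem:run}
If $c$ and $K$ are valid, Algorithm~\ref{alg:run} schedules all jobs within its budget with probability at least $0.9$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:learning} covers the learning period. Given that period, the remaining instance $I'$ arrives in random order. By Lemma~\ref{lem:pred}, with high probability the final prediction satisfies $\err(H)\le K^4n/(t_0+1)\le K^9$. Every type with $I'_p>2H_p$ is inaccurate for $H$, so Lemma~\ref{lem:fixed} applies.
\end{proof}

\subsection{Guessing the Optimal Makespan}\label{sec:guess}

When a run aborts, we put the current job on its fastest machine and \emph{restart}. That is, we treat the unseen jobs as a new input, and we subtract the jobs seen so far from every hypothesis, truncating the counts at zero. This increases neither the optimum, nor the error, nor the size of the class. Given the past, the new input is in uniformly random order, so Lemma~\ref{lem:run} applies afresh.

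Let $q$ denote the largest value of $\min_ip(i)$ among the jobs seen so far. We always have $q\le\OPT(I)$.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $K=\lceil\max\{K_0,\mu,\ln^2\ell\}\rceil$. Put jobs on their fastest machines until $q>0$, and then run Algorithm~\ref{alg:run} with $c=q$. After each abort, restart with $c:=\max\{2c,q\}$.

A job placed outside a run has size at most the next guess. So the makespan is $O(\rho(K^{45})+\sqrt{\ln K})$ times the sum of the guesses. The guesses below $\OPT(I)$ sum to at most $2\OPT(I)$, and the next guess is at most $2\OPT(I)$. From then on, the guesses double and each run aborts with conditional probability at most $0.1$. Thus the expected sum of the guesses is $O(\OPT(I))$.
\end{proof}

Together with Proposition~\ref{prop:free}, this proves the upper bound in Theorem~\ref{thm:main}.

\subsection{Agnostic Setting and Robustness}

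\begin{theorem}\label{thm:agnostic}
There is an algorithm which does not know the error $\mu$ of $\Hc$ and has competitive ratio
\[ O\Big(\min\Big\{\sqrt{\log\log\ell}+\sqrt{\log\mu}\,(\log\log\mu)^2,\ \sqrt{\log m}\Big\}\Big). \]
\end{theorem}
\begin{proof}
Take $\rho$ from Proposition~\ref{prop:free}. Let $\bar K=\lceil\max\{K_0,\ln^2\ell\}\rceil$ and $\lambda=\sqrt{\ln\bar K}$. If $\lambda>\sqrt{\ln m}$, use the algorithm without predictions. Otherwise, we work in iterations with a guess $B$. It starts at the first positive value of $q$ and becomes $\max\{2B,q\}$ after each iteration.

An iteration first runs the algorithm without predictions, aborting it before its makespan exceeds $\lambda B$. Then, for $k=0,1,\dots$, it restarts and runs Algorithm~\ref{alg:run} with
\[ c_k=\frac{B}{2^k(k+1)^2}\qquad\text{and}\qquad K=\bar K^{4^k}. \]
The iteration ends when a run $k$ aborts on a job whose smallest size exceeds $c_k$.

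Run $k$ has budget $O(\lambda B/(k+1)^2)$. So the iteration costs $O(\lambda B)$, apart from the job that aborts its initial run and the job that ends it. We charge these two jobs to the next guess, or to $\OPT(I)$ if there is none.

Let $k^*$ be the least $k$ with $\bar K^{4^k}\ge\mu$. If $B\ge2^{k^*}(k^*+1)^2\OPT(I)$, then the iteration either finishes the input early or reaches run $k^*$, whose parameters are valid. If $\lambda B\ge10\rho(m)\OPT(I)$, then Markov's inequality applies to the initial run. In both cases, the iteration finishes the input with probability at least $0.9$. Summing as in the previous proof gives the ratio
\[ O\big(\min\{\lambda2^{k^*}(k^*+1)^2,\sqrt{\log m}\}\big). \]
Either $k^*=0$, or $\lambda2^{k^*}\le2\sqrt{\ln\mu}$ and $k^*=O(\log\log\mu)$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Explicit Hypotheses}

A graph defines an instance in which the vertices are machines. Each edge is a job of size $1$ on its endpoints and of infinite size elsewhere. For a tree, the optimum is $1$.

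\begin{proposition}[Im et al.~{\cite[Section~4.2]{IKLPP}}]\label{prop:tree}
For every $d$ there is a tree with $m\le4^{d^2}$ vertices with the following property. If its vertices are named by a uniformly random permutation and its edges arrive in random order, then every online algorithm has expected makespan $\Omega(d)$.
\end{proposition}

The class of all namings of this tree has error $0$ and size at most $m!\le\exp(16^{d^2})$. This gives the lower bound $\Omega(\sqrt{\log\log\ell})$. A class consisting of a single naming has error less than $2m$, which gives $\Omega(\sqrt{\log\mu})$. The larger of the two is $\Omega(\sqrt{\log(\mu+\log\ell)})$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Black-Box Predictors}\label{sec:lbportfolio}

We use so many copies of a hard instance that one of them arrives in its worst order. By themselves, the other copies would reveal the good policy too early. We hide them among far more numerous truncated copies, on which the same policy is also good.

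\begin{proof}[Proof of Theorem~\ref{thm:portfolio}]
Let $d=\lfloor\log_2\ell\rfloor$, $W=d\,6^d$, and $a_r=W^r$ for $r\in[d]$.

\medskip\noindent\emph{Gadgets and policies.}
A gadget has its own machines, which form a cube $\{0,1\}^d$. An edge of the cube in direction $r$ is a job type with size $1/(da_r)$ on its two endpoints and infinite size elsewhere. Given a string $b\in\{0,1\}^d$ and a \emph{depth} $h\in[d]$, the gadget contains the following jobs.
\begin{itemize}
\item \emph{Base:} for each $r\in[d]$, there are $a_r$ copies of every edge in direction $r$.
\item \emph{Layer $r$, for $r\le h$:} there are $da_r$ further copies of each of the $2^{d-r}$ edges in direction $r$ whose endpoints begin with $b_1\dots b_{r-1}$.
\item \emph{Layer $r$, for $r>h$:} there are $da_r2^{d-r}$ null jobs, which have size zero on the machines of the gadget and infinite size elsewhere.
\end{itemize}
All gadgets have the same number $g$ of jobs.

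Policy $b$ sends an edge in direction $r$ to the endpoint whose $r$th bit differs from $b_r$, and sends null jobs to any machine of their gadget. On a gadget built from $b$, the base contributes at most $1$ to each machine. Layer $r$ contributes at most $1$, and only to the machines whose first disagreement with $b$ is in position $r$. So the makespan of policy $b$ is at most $2$.

\medskip\noindent\emph{The random instance.}
Let $z$ be a large integer. All asymptotic notation below refers to $z\to\infty$ with $d$ fixed, and is uniform over algorithms. Put $\nu_h=3^{d-h}d\,2^d<W$ and $Z=\sum_hz^{\nu_h}$. We choose $b$ uniformly at random and build $Z$ gadgets from it. Their depths are independent, and depth $h$ has probability $\alpha_h=z^{\nu_h}/Z$. We generate the random order by giving the jobs independent uniform arrival times in $[0,1]$.

Let $\varepsilon_0=0$ and $\varepsilon_r=z^{-1/a_r}$. A gadget is \emph{ordered} if it has depth $d$ and, for every $r$, all jobs of layer $r$ arrive during $(\varepsilon_{r-1},\varepsilon_r]$. The number $X$ of ordered gadgets is binomial, with
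\[ \E X=z^{\nu_d}\prod_{r=1}^d(\varepsilon_r-\varepsilon_{r-1})^{da_r2^{d-r}}=(1-o(1))\,z^{d}. \]
In the \emph{planted} distribution, we pick one gadget uniformly at random and condition on its being ordered. This distribution has density $X/\E X$ with respect to the original one. Their total variation distance is therefore at most $(\E X)^{-1/2}=o(1)$. We analyze the planted distribution, with the position of the planted gadget fixed.

\medskip\noindent\emph{The bits stay hidden.}
Fix $s\in[d]$ and $b$. We claim that the history up to time $\varepsilon_s$ is within total variation distance $o(1)$ of a distribution that depends only on $b_1,\dots,b_{s-1}$. This is immediate for $s=d$, so let $s<d$.

The planted gadget has shown only base jobs and layers $1,\dots,s$, and these depend only on the first $s-1$ bits. For each other gadget, it suffices to consider the multiset of types seen by time $\varepsilon_s$. Given this multiset, the arrival times are independent and uniform in $[0,\varepsilon_s]$. Let $P$ be the law of this multiset. Let $P_s$ be its law given depth $s$, and $P_>$ its law given depth greater than $s$. Let $Q$ be its law after lowering all depths greater than $s$ to $s$. Then $Q$ depends only on $b_1,\dots,b_{s-1}$. With $\alpha=\sum_{h>s}\alpha_h$, we have
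\[ P-Q=\alpha(P_>-P_s)\qquad\text{and}\qquad Q\ge\alpha_sP_s . \]

At any given depth, the probability of a multiset of $k$ types is $\varepsilon_s^k(1-\varepsilon_s)^{g-k}$ times an integer between $0$ and $2^g$. Hence $P_>\le2^gP_s$ on the support $A$ of $P_s$. Because of the base, every multiset of at most $a_{s+1}$ types that is possible at a depth greater than $s$ is also possible at depth $s$. So $P_>(A^c)\le2^g\varepsilon_s^{a_{s+1}}=2^gz^{-W}$. The squared Hellinger distance therefore satisfies
\[
\sum\big(\sqrt P-\sqrt Q\big)^2\le\sum_A\frac{(P-Q)^2}{Q}+\sum_{A^c}|P-Q|\le\frac{4^g\alpha^2}{\alpha_s}+2^g\alpha z^{-W}.
\]
This quantity is subadditive over independent gadgets. Its total is
\[ O\big(z^{2\nu_{s+1}-\nu_s}+z^{\nu_{s+1}-W}\big)=o(1). \]
Total variation distance is at most Hellinger distance, so the claim follows.

\medskip\noindent\emph{The load.}
Layer $s$ of the planted gadget has total size $2^{d-s}$. By time $\varepsilon_s$, the algorithm has placed it on the $2^{d-s+1}$ machines that begin with $b_1\dots b_{s-1}$; otherwise its makespan is infinite. Given these bits, machine $b$ is uniform among these machines. By the claim, it is independent of the placement up to $o(1)$ in total variation. The load it receives from layer $s$ lies in $[0,1]$ and thus has expectation $1/2-o(1)$.

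Summing over $s$, the minimum of $d$ and the makespan has expectation at least $d/2-o(1)$. This random variable is bounded, so the same holds under the original distribution. For large $z$, some fixed instance therefore forces an expected makespan of at least $d/3$. All instances have $Z2^d$ machines and $Zg$ jobs.
\end{proof}

\end{document}
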